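\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\spech}{\widehat{S}pec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Second order relative spectra and Rolle's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $z$ lies in a second order relative spectrum of a self-adjoint
operator, then the operator has spectrum within $|\im z|$ of $\re z$.
We prove this theorem of Levitin and Shargorodsky directly from the
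definition of the spectrum, by applying Rolle's theorem to one explicit
function. Neither the spectral theorem nor the formula for the norm of
the resolvent is needed. We also give short proofs of their two theorems
on the failure of the standard projection method.
\end{abstract}

{\small \textbf{Keywords:} second order relative spectra, spectral
pollution, projection methods, spectral enclosures}

\medskip

{\small \textbf{2020 Mathematics Subject Classification:} 47A75, 47B25, 65J10}

\tableofcontents

\section{Introduction}

Consider a self-adjoint, possibly unbounded, operator $A$ in a complex
Hilbert space $\mathcal{H}$, and a subspace $\mathcal{L}$ of its domain
$\dom(A)$. The eigenvalues of the compression of $A$ to $\mathcal{L}$ can
stay away from the spectrum $\spec(A)$ even as $\mathcal{L}$ exhausts
$\mathcal{H}$. This is known as {\em spectral pollution}. The second
order relative spectrum $\spec_2(A,\mathcal{L})$ of Davies \cite{EBD}
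(see Definition~\ref{Def}) comes with a guarantee against it: each of its
points $z$ satisfies
\begin{equation}\label{encl}
\spec(A)\cap[\re z-|\im z|,\ \re z+|\im z|]\neq\varnothing .
\end{equation}
Shargorodsky \cite{ES} proved this for $\mathcal{L}\subset\dom(A^2)$.
The general case is the main theorem of Levitin and Shargorodsky
\cite[Theorem 2.5]{LS}, and our purpose is to simplify its proof.

The argument in \cite{LS} places the set
$\{(\lambda-z)^2:\lambda\in\spec(A)\}$ in a sector, rotates the sector,
and integrates against the spectral measure. A variant using the
numerical range of a normal operator is in \cite{BL}, and Otte
\cite{Otte} treats bounded operators by means of quadratic pencils.
The shortest earlier proofs known to us are those of Boulton and Boussaid
\cite[Theorem 1]{BB} and Boulton and Hobiny \cite[Theorem 2.3]{BH}. They
take the real part of the equation defining $z$ and then invoke
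Weinstein's inequality
\begin{equation}\label{wein}
\dist(x,\spec(A))\,\|u\|\le\|(A-xI)u\|,\qquad
x\in\mathbb{R},\ u\in\dom(A),
\end{equation}
which is the substance of the formula
$\|(A-xI)^{-1}\|=1/\dist(x,\spec(A))$. This inequality carries the whole
difficulty, since \eqref{encl} is a special case of it in different
notation (see Section 3). It is usually derived either from the spectral
theorem, or from the equality of norm and spectral radius for bounded
self-adjoint operators together with the spectral mapping theorem for the
resolvent.

We keep the step of taking the real part and replace everything after it
by Rolle's theorem. {\em If \eqref{encl} failed, an explicit real function
would vanish at both ends of the interval, while its derivative would be
the squared norm of a non-zero vector.} The argument needs only the
symmetry of $A$ and the resolvent identity.

Two classical facts are close to this argument. One is the monotonicity
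of $t\mapsto((A-tI)^{-1}w,w)$ in a spectral gap, which suggested our
function. The other is Kato's lemma \cite{Kato}, normally proved by the
spectral theorem (see \cite[Section 6]{Simon}); a form of it comes out
below as \eqref{kato}. Neither is assumed here. We have not found the
proof by Rolle's theorem in the literature.

Section 2 states the main theorem, its version for discs, and the two
remaining theorems of \cite{LS}. None of these statements is new.
Section 3 is an example, Section 4 contains the proofs, and Section 5
compares them with the earlier ones.

\section{Main results}

The scalar product $(\cdot,\cdot)$ is linear in its first argument. As
usual, $t\notin\spec(A)$ means that $A-tI:\dom(A)\to\mathcal{H}$ is a
bijection with a bounded inverse.

\begin{definition}\label{Def}
For a linear subspace $\mathcal{L}\subset\dom(A)$ of any dimension,
$\spec_2(A,\mathcal{L})$ is the set of those $z\in\mathbb{C}$ for which
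some non-zero $u\in\mathcal{L}$ satisfies
\begin{equation}\label{def}
\big((A-zI)u,(A-\overline{z}I)v\big)=0,\qquad\forall v\in\mathcal{L}.
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem 2.5]{LS}}]\label{mth}
Every $z\in\spec_2(A,\mathcal{L})$ satisfies \eqref{encl}.
\end{theorem}

Our proof also yields the lemma from which this theorem was deduced in
\cite{LS}.

\begin{corollary}[{\cite[Lemma 5.2]{LS}}]\label{disc}
If a bounded interval $(a,b)$ does not meet $\spec(A)$, then the open
disc with diameter $(a,b)$ does not meet $\spec_2(A,\mathcal{L})$.
\end{corollary}

The other two results concern the standard projection method and are
independent of Theorem~\ref{mth}. Write $\Lambda(A)$ for the set of
sequences of closed subspaces $\mathcal{L}_k\subset\dom(A)$ whose
orthogonal projections $P_k$ tend strongly to $I$, and
$\spec(A,\mathcal{L}_k)$ for the spectrum of $P_kA|_{\mathcal{L}_k}$. The
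set $\spech_{\mathrm{ess}}(A)\subset[-\infty,+\infty]$ consists of the
essential spectrum, together with $+\infty$ if $A$ is unbounded above and
$-\infty$ if $A$ is unbounded below. Convex hulls are denoted by $\conv$.

\begin{theorem}[{\cite[Theorem 2.1 and Remark 5.1]{LS}}]\label{poll}
Let $\lambda\in\conv\big(\spech_{\mathrm{ess}}(A)\big)\setminus
\spech_{\mathrm{ess}}(A)$. Then some increasing sequence
$(\mathcal{L}_k)\in\Lambda(A)$ has $\lambda\in\spec(A,\mathcal{L}_k)$ for
all $k$. When $\mathcal{H}$ is separable, one can take
$\dim\mathcal{L}_k<\infty$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.2]{LS}}]\label{unb}
Suppose that $A$ is unbounded above, $(\mathcal{L}_k)\in\Lambda(A)$ and
$\dim\mathcal{L}_k<\infty$. Given positive numbers $\varepsilon_k\to0$
and real numbers $r_k$, one can find $(\mathcal{L}'_k)\in\Lambda(A)$,
with orthogonal projections $P'_k$, such that
$$
\|P_k-P'_k\|<\varepsilon_k,\qquad
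\spec(A,\mathcal{L}'_k)\subset(r_k,+\infty),\qquad\forall k\in\mathbb{N}.
$$
\end{theorem}

Passing to $-A$ gives the counterpart for operators unbounded below. As
in \cite{LS}, if $A$ is bounded below, the subspaces in
Theorem~\ref{unb} need only lie in the domain of its closed form $Q_A$.
In that case $\spec(A,\mathcal{L}_k)$ is the set of eigenvalues of the
restriction of $Q_A$ to $\mathcal{L}_k$.

\section{Example: one-dimensional subspaces}

Let $\mathcal{L}=\mathbb{C}u$, where $u\in\dom(A)$ and $\|u\|=1$. Then
\eqref{def} is a quadratic equation with real coefficients,
\begin{equation}\label{quad}
\|Au\|^2-2z(Au,u)+z^2=0,
\end{equation}
whose roots are
$$
z=\mu\pm i\,\|(A-\mu I)u\|,\qquad\mu:=(Au,u).
$$
So here \eqref{encl} is exactly \eqref{wein} with $x=\mu$. Taking $v=u$
in \eqref{def} shows that every point of every second order relative
spectrum arises in this way. To quote \eqref{wein} is therefore to quote
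a statement which already includes Theorem~\ref{mth}.

Conversely, $\|(A-xI)u\|=|z-x|$ for all real $x$. Hence
Corollary~\ref{disc}, applied to intervals centred at $x$, gives
\eqref{wein} in full.

\section{Proofs of the main results}

For real $t\notin\spec(A)$ put $R(t):=(A-tI)^{-1}$. This operator is
symmetric, being the inverse of a symmetric one. The resolvent identity
$$
R(s)-R(t)=(s-t)R(s)R(t)
$$
gives $\|R(s)\|\le2\|R(t)\|$ whenever $|s-t|\,\|R(t)\|\le1/2$. The same
identity then shows that $R$ is norm continuous and that $R'(t)=R(t)^2$.

\begin{proof}[Proof of Theorem \ref{mth}]
Subtracting the same real number from $A$ and $z$, we may assume that the
interval in \eqref{encl} is $[0,b]$. Then $2\re z=b$ and $\re(z^2)=0$.
Take $v=u$ in \eqref{def}, with $\|u\|=1$. The real part of the resulting
equation \eqref{quad} is $\|Au\|^2-b(Au,u)=0$, that is,
\begin{equation}\label{orth}
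(Au,w)=0,\qquad\text{where }w:=(A-bI)u .
\end{equation}

Suppose that $[0,b]\cap\spec(A)=\varnothing$. Then $w\neq0$, and so $b>0$
by \eqref{orth}. Consider the real function
$$
f(t):=t\|w\|^2+t^2(R(t)w,w),\qquad0\le t\le b .
$$
Since $A$ and $R(t)$ are injective,
\begin{equation}\label{der}
\begin{split}
f'(t)&=\|w\|^2+2t(R(t)w,w)+t^2\|R(t)w\|^2\\
&=\|w+tR(t)w\|^2=\|AR(t)w\|^2>0 .
\end{split}
\end{equation}
But $f(0)=0$ and $f(b)=b(w+bu,w)=b(Au,w)=0$, contrary to Rolle's theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{disc}]
The calculation \eqref{der} and the equality $f(b)=b(Au,w)$ are valid for
every non-zero $u\in\dom(A)$, provided $b>0$ and $[0,b]$ misses the
spectrum. After a translation they give
\begin{equation}\label{kato}
\big((A-aI)u,(A-bI)u\big)>0\qquad\text{if }a<b,\quad
[a,b]\cap\spec(A)=\varnothing .
\end{equation}
Suppose that $z\in\spec_2(A,\mathcal{L})$ lies in the open disc. Shrinking
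the interval slightly, we may assume that $[a,b]$ misses the spectrum. By
Theorem~\ref{mth}, $z$ is not real. Thus $z$ and $\overline z$ are the
two roots of \eqref{quad}, so $(Au,u)=\re z$ and $\|Au\|=|z|$. Now
\eqref{kato} reads $|z|^2-(a+b)\re z+ab>0$, which places $z$ outside the
disc.
\end{proof}

The remaining two proofs do use the spectral projections $E(\cdot)$ of
$A$. For $\tau\in\mathbb{R}$ set
$$
\mathcal{D}_+(\tau):=\dom(A)\cap E((\tau,+\infty))\mathcal{H},\qquad
\mathcal{D}_-(\tau):=\dom(A)\cap E((-\infty,\tau))\mathcal{H}.
$$
If $\spech_{\mathrm{ess}}(A)$ meets $(\tau,+\infty]$, then
$\dim\mathcal{D}_+(\tau)=\infty$. Indeed, $\mathcal{D}_+(\tau)$ is dense
in $E((\tau,+\infty))\mathcal{H}$, so otherwise the spectrum above $\tau$
would consist of finitely many eigenvalues of finite multiplicity. The
analogous statement holds for $\mathcal{D}_-(\tau)$. Such a space remains
infinite dimensional after finitely many homogeneous linear conditions
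are imposed, and this allows us to make all cross terms vanish exactly.

In the next proof, mixing vectors from the two sides of $\lambda$ is the
device of \cite{LS} and \cite[Lemma 3]{DP}. Adjoining such a vector to a
given trial space is done, with asymptotic decoupling, in
\cite[Lemma 1.2 and Theorem 1.1]{LeSe}; see also \cite[Section 6]{BMT}.

\begin{proof}[Proof of Theorem \ref{poll}]
The point $\lambda$ is finite and has points of
$\spech_{\mathrm{ess}}(A)$ on both sides. We may assume that $\lambda=0$.
Both spaces $\mathcal{D}_\pm:=\mathcal{D}_\pm(0)$ are then infinite
dimensional, and this is all we shall use.

First let $\mathcal{H}$ be separable, and choose a sequence
$e_k\in\dom(A)$ dense in $\mathcal{H}$. Start with $\mathcal{L}_0=\{0\}$.
Given a finite dimensional $\mathcal{L}_{k-1}\subset\dom(A)$, put
$\mathcal{N}:=\mathcal{L}_{k-1}+\mathbb{C}e_k$. Choose
$v_\pm\in\mathcal{D}_\pm$ orthogonal to $A\mathcal{N}$ and scaled so that
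$(Av_\pm,v_\pm)=\pm1$. The vector $u_k:=v_++v_-$ is non-zero, and
$$
(Au_k,u_k)=1-1=0,\qquad(Au_k,v)=(u_k,Av)=0,\quad\forall v\in\mathcal{N}.
$$
So $P_kAu_k=0$ for $\mathcal{L}_k:=\mathcal{N}+\mathbb{C}u_k$. These
spaces increase and have a dense union, as required.

In general, take an infinite linearly independent sequence in each of
$\mathcal{D}_\pm$. Let $\mathcal{K}$ be the closed span of the vectors
$E((-\infty,r])v$, where $r\in\mathbb{Q}$ and $v$ runs over both
sequences. Then $\mathcal{K}$ is separable, contains both sequences, and
reduces $A$. Carry out the construction in $\mathcal{K}$, and add to
$\mathcal{L}_k$ the closed subspace
$E([-k,k])\mathcal{K}^\perp\subset\dom(A)$. The enlarged spaces increase,
have a dense union in $\mathcal{H}$, and are still orthogonal to the
respective vectors $Au_k\in\mathcal{K}$.
\end{proof}

For the last theorem we tilt the trial space towards the upper part of
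the spectrum, as in \cite{LS}, but in an orthogonal direction.

\begin{proof}[Proof of Theorem \ref{unb}]
Fix $k$ and omit it from the notation. Let $Q(u,v)$ stand for $(Au,v)$,
or for $Q_A(u,v)$ in the version for forms. Choose $M\ge0$ with
$Q(\varphi,\varphi)\ge-M\|\varphi\|^2$ on $\mathcal{L}$. Take
$0<s<\min(\varepsilon,1)$, put $c:=\sqrt{1-s^2}$, and choose $\tau$ with
$s^2\tau-M>r$.

Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $\mathcal{L}$.
As $\dim\mathcal{D}_+(\tau)=\infty$, there are orthonormal
$\psi_1,\dots,\psi_m\in\mathcal{D}_+(\tau)$ with
$(\varphi_i,\psi_j)=Q(\varphi_i,\psi_j)=0$ for all $i,j$. Let
$\mathcal{L}'$ be the span of the orthonormal vectors
$c\varphi_j+s\psi_j$. A unit vector $v\in\mathcal{L}'$ equals
$c\varphi+s\psi$, with unit vectors $\varphi\in\mathcal{L}$ and
$\psi\in\operatorname{span}\{\psi_j\}$. Hence
$$
Q(v,v)=c^2Q(\varphi,\varphi)+s^2(A\psi,\psi)\ge s^2\tau-M>r,
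$$
and $\spec(A,\mathcal{L}')\subset(r,+\infty)$. On each of the mutually
orthogonal planes $\operatorname{span}\{\varphi_j,\psi_j\}$, the operator
$P'-P$ has the matrix
$$
s\begin{pmatrix}-s&c\\ c&s\end{pmatrix},
$$
which is $s$ times a unitary one. It vanishes on the orthogonal
complement of these planes, so $\|P'-P\|\le s<\varepsilon$. Finally,
$\varepsilon_k\to0$ ensures that $P'_k\to I$ strongly.
\end{proof}

\section{Concluding remarks}

The proof of Theorem~\ref{mth} consists of the orthogonality relation
\eqref{orth} and the perfect square \eqref{der}. It treats bounded and
unbounded operators together and never leaves $\dom(A)$. It uses no
spectral measure, functional calculus, spectral radius, spectral mapping
or complex analysis. It does not even assume that the spectrum is real or
non-empty.

The simplification concerns the complete argument, starting from the
definitions. A reader who takes \eqref{wein} for granted can finish in
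one line after taking the real part, as in \cite{BB} and \cite{BH}, and we
do not claim to shorten that deduction. Here one differentiation replaces
both that line and the theory behind it, and \eqref{wein} becomes a
consequence.

In Theorem~\ref{poll}, exact orthogonality removes the case distinctions
and the families of disjoint spectral subspaces used in \cite{LS}. In
Theorem~\ref{unb}, it removes the perturbation estimates and the separate
calculation for forms.

\end{document}
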